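# Spurious Unit Roots in the Constrained Generalized Covariance Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask where the constrained Generalized Covariance (GCov) estimator converges when a lead of a causal-noncausal autoregression is fitted as a lag. Let $J\ge1$ be the standardized Fisher information captured by the residual transformations, and let $J^*=1.1078\ldots$ be the real root of $J^3+2J^2+11J=16$. If $J>J^*$ and the misallocated root is close enough to one, the pseudo-true model has an exact unit root, although the data are stationary. This holds for every autoregressive order, and the constant is sharp. In first-order models, the Wald-type and score-type selection tests then have asymptotic sizes zero and one. For residuals and squared residuals, we also prove that the constrained binding function can jump, and that the consistency condition of the tests can fail at the coefficient $1/\sqrt3$.

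## 1 Introduction

In a mixed causal-noncausal autoregression (MAR), the allocation of roots between lags and leads cannot be read from second moments. The GCov estimator [Gourieroux and Jasiak (2017, 2023)] recovers it from the autocovariances of nonlinear transformations of the residuals. Manafi Neyazi (2025) studies this estimator in misspecified models and derives tests of one allocation against another, following Gourieroux, Monfort and Trognon (1983). That paper observes that an unconstrained fit escapes a wrong allocation by inverting roots. It therefore confines the estimator to the stability region described by the conditions of Jury (1964). The constrained pseudo-true value is obtained by simulation, and the asymptotic theory assumes that it is an interior point.

This paper asks whether it is one. Linear autocovariances favor a stable root with the true modulus, while nonlinear autocovariances favor the inverted root, which is forbidden. We show that the second effect often wins, so that the estimator stops on the boundary.

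The closest earlier results are the following.

- Gourieroux and Jasiak (2018) study binding functions of constrained likelihood estimators under a wrong noncausal order, for specific error distributions, and find discontinuities. Hecq and Sun (2019) examine binding functions of quantile autoregressions numerically.
- Bec, Nielsen and Saïdi (2020) study the bimodality of the MAR likelihood. Cubadda et al. (2024) show by simulation that the GCov objective can have a local minimum near the inverse of the true root. Our results imply that this local minimum need not be the limit of the constrained estimator.
- Gourieroux and Zakoïan (2017) find a unit root in the conditional mean of the noncausal Cauchy AR(1). That is an infinite-variance effect, whereas our errors may have all moments.
- Gaussian likelihood estimators of a moving average pile up at the unit root because second moments are invariant under root inversion [Cryer and Ledolter (1981)]. The same symmetry appears in Section 3, but here the boundary is reached with probability tending to one at a fixed stationary model.

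We make three contributions. First, we derive the constrained binding function when the misallocated root is near one, for general transformations, error distributions and orders. Second, we show that one numerical threshold forces a unit root in all these models, and we describe the effect on the tests. Third, we obtain exact results far from the unit circle. For instance, a noncausal AR(1) with coefficient $0.6$ and $t(5)$ errors is fitted as a random walk.

Our results concern smooth transformations and errors with at least four moments. The general theory covers one real root near one. The sample size always tends to infinity with the model held fixed.

**Outline:** Section 2 gives the local binding function, the threshold and the consequences for testing. Section 3 treats first-order models, and Section 4 concludes. The Appendix contains all proofs.

## 2 Constrained GCov Near the Unit Circle

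### 2.1 The Competing Models

The data are the stationary solution of the MAR$(r,s+1)$ model

$$M_1:\quad (1-\rho L^{-1})\,\Phi_0(L)\Psi_0(L^{-1})\,y_t=\epsilon_t,\qquad \rho=1-\delta\in(0,1),$$

of total order $p=r+s+1$. The fitted model is MAR$(r+1,s)$:

$$M_2:\quad u_t(\beta)=\tilde\Phi(L)\Psi(L^{-1})\,y_t .$$

All these polynomials are real with constant term one. The coefficient vector $\beta$ ranges over the compact set $\mathcal B$ on which $\tilde\Phi$ and $\Psi$ have no zero in the open unit disk. This set is the closure of the Jury region.

For transformations $a=(a_1,\dots,a_K)^\top$, put $\Gamma(h;\beta)=\mathrm{Cov}(a(u_t),a(u_{t-h}))$. The population objective is

$$\mathcal L(\beta)=\sum_{h=1}^H\mathrm{Tr}\big[\Gamma(h;\beta)\Gamma(0;\beta)^{-1}\Gamma(h;\beta)^\top\Gamma(0;\beta)^{-1}\big].$$

A *pseudo-true value* is a global minimizer of $\mathcal L$ on $\mathcal B$. The estimator $\hat\beta_T$ minimizes the sample version $\mathcal L_T$ on $\mathcal B$. Time reversal leaves the objective unchanged, so all results also hold with leads and lags exchanged.

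**Assumption 1:** For some $\ell\ge2$:

(i) The errors are i.i.d. with a density, mean zero, variance one and $E|\epsilon_t|^{2\ell}<\infty$.

(ii) The function $a$ is twice continuously differentiable, $a_1(u)=u$, and $|a''(u)|\le C(1+|u|)^{\ell-2}$. No nontrivial linear combination of the $a_k$ is constant on a set of positive Lebesgue measure.

**Assumption 2:** $\Phi_0$ and $\Psi_0$ have exact degrees $r$ and $s$, no common zero, and no zero in the closed unit disk. Moreover, $H\ge p$.

**Assumption 3:** Let $\Phi_*\Psi_*=\Phi_0\Psi_0$ be any other real factorization with constant terms one and $\deg\Phi_*\in\{r,r+1\}$. Then the GCov objective is positive for each of the two processes

$$\pm\frac{\Phi_*(L)\Psi_*(L^{-1})}{\Phi_0(L)\Psi_0(L^{-1})}\,\epsilon_t .$$

Assumption 1 makes $\Gamma(0;\beta)$ nonsingular. Assumption 3 says that GCov detects a misallocation of the remaining roots.

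**Remark 1:** Assumption 3 is vacuous if $s=0$. It follows from Assumptions 1 and 2 if $u^2$ is one of the transformations and the excess kurtosis is nonzero (Appendix A.2).

### 2.2 The Local Binding Function

Moving a root near one across the unit circle changes the sign of the residual. We therefore put $e_t=-\epsilon_t$ and define

$$\Sigma=\mathrm{Var}\,a(e_0),\qquad m=E\,a'(e_0),\qquad n=E[e_0\,a(e_0)],\qquad J=m^\top\Sigma^{-1}m .$$

The vector $n$ is the first column of $\Sigma$. Hence

$$n^\top\Sigma^{-1}n=m^\top\Sigma^{-1}n=1, \tag{1}$$

and $J\ge1$ by the Cauchy–Schwarz inequality. When integration by parts is valid, $m$ is the covariance of $a(e_0)$ with the location score. Then $J$ is the part of the Fisher information captured by the transformations.

Let $V_1\subset\mathbb R^H$ consist of the coefficient vectors of $z,\dots,z^H$ in $P_1(z)/\Phi_0(z)$, where $P_1(0)=0$ and $\deg P_1\le r$. Define $V_2$ in the same way from $P_2/\Psi_0$, with $\deg P_2\le s$. Write $\|X\|_\Sigma^2=\mathrm{Tr}[X\Sigma^{-1}X^\top\Sigma^{-1}]$ and set

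$$q(x)=\frac1H\min_{\alpha\in V_1,\ \gamma\in V_2}\ \sum_{h=1}^H\big\|\alpha_h\,mn^\top+(\gamma_h-1)\,nm^\top+x\,mm^\top\big\|_\Sigma^2 . \tag{2}$$

This is a least squares problem, so $q$ is a quadratic polynomial.

We call the fit **pinned** if every pseudo-true value has the following three properties:

- $\tilde\Phi(z)=(1-\phi z)\Phi(z)$ with $\phi=1$;
- $\Phi$ and $\Psi$ have no zero in the closed unit disk;
- $\partial\mathcal L/\partial\phi<0$, so that the constraint binds strictly.

**Proposition 1:** Under Assumptions 1 to 3, let $\delta\to0$ with everything else fixed.

(i) Every pseudo-true value satisfies $\tilde\Phi(z)=(1-\phi z)\Phi(z)$, where

$$\phi=1-(2x_\delta-1)\delta,\qquad \Phi=\Phi_0+O(\delta),\qquad \Psi=\Psi_0+O(\delta).$$

The numbers $x_\delta$ are bounded, and each of their limit points minimizes $x^2q(x)$ on $[1/2,\infty)$.

(ii) If $1/2$ is the only minimizer and $x^2q(x)$ has a positive derivative there, the fit is pinned for all sufficiently small $\delta>0$.

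**Proof:** See Appendix A.3.

### 2.3 The Threshold

Define

$$J^*=\max_{z\ge1}\frac{4z^2}{1+z+z^2+z^3}=1.10781\ldots$$

The maximizer solves $z^3=z+2$, and eliminating $z$ gives the cubic stated in the abstract. Although $q$ depends on $H$ and on all the remaining roots, this one constant applies to every model.

**Proposition 2:** Let Assumptions 1 to 3 hold.

(i) If $J>J^*$, there is $\delta_0>0$ such that the fit is pinned for every $\rho\in(1-\delta_0,1)$.

(ii) Suppose that $J<J^*$, and that either $r=s=0$ or $H$ is sufficiently large. Then every pseudo-true value is interior for $\rho$ close enough to one. If $r=s=0$, then

$$\lim_{\rho\uparrow1}\frac{1-\phi}{1-\rho}=\frac{3+\sqrt{9-8J}}{2J}-1 .$$

**Proof:** See Appendix A.4.

**Remark 2:** The transition is abrupt. For $r=s=0$, the limit of $(1-\phi)/(1-\rho)$ decreases from $1$ to $0.521\ldots$ as $J$ rises from $1$ to $J^*$. Beyond $J^*$ it is zero. Adding transformations can only increase $J$.

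**Example 1:** For standardized errors, direct calculation gives the following values.

| Transformations | Errors | $J$ | Is $J>J^*$? |
|---|---|---|---|
| $u,\ u^2$ | zero skewness | $1$ | no |
| $u,\ u^2$ | $\chi^2(\nu)$ | $(\nu+6)/(\nu+2)$ | for $\nu=1,\dots,35$ |
| $u,\ u^2,\ u^3$ | Laplace | $7/6$ | yes |
| $u,\ u/(\nu-2+u^2)$ | $t(\nu)$, $\nu\ge5$ | $\dfrac{\nu(\nu+1)}{(\nu-2)(\nu+3)}$ | for $\nu=5,6,7$ |

### 2.4 Consequences for Model Selection

Let $\hat\theta$ consistently estimate the coefficients of $M_1$, and let $\hat f$ be the empirical distribution of its residuals. As in Manafi Neyazi (2025), $b(\hat\theta,\hat f)$ denotes a pseudo-true value computed under $(\hat\theta,\hat f)$. Its simulated version $b_{T,S}(\hat\theta,\hat f)$ averages the estimates from $S$ stationary paths of length $T$, with $S$ fixed. The Wald-type statistics are quadratic forms in $\hat\beta_T-b(\hat\theta,\hat f)$ or $\hat\beta_T-b_{T,S}(\hat\theta,\hat f)$. The score-type statistic is $T\hat\lambda^\top\hat V^{-1}\hat\lambda$, where $\hat\lambda=\nabla\mathcal L_T(b(\hat\theta,\hat f))$.

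**Corollary 1:** Suppose that $M_1$ is true, Assumption 1 holds and the fit is pinned. As $T\to\infty$:

(i) With probability tending to one, the lag polynomials of $\hat\beta_T$, $b(\hat\theta,\hat f)$ and $b_{T,S}(\hat\theta,\hat f)$ all vanish at one, and $\mathcal L_T$ has no minimizer on the open Jury region.

(ii) If $r=s=0$, both Wald-type statistics equal zero with probability tending to one.

(iii) The score-type statistic diverges in probability for any positive definite $\hat V=o_p(T)$.

**Proof:** See Appendix A.5.

The two tests are asymptotically equivalent at an interior pseudo-true value. In a pinned first-order model, their rejection probabilities under the true null tend to zero and one.

## 3 First-Order Models with Residuals and Squared Residuals

We now take $r=s=0$, so that $y_t=\rho y_{t+1}+\epsilon_t$ and $u_t=y_t-\phi y_{t-1}$ with $|\phi|\le1$. We use $a(u)=(u,u^2)^\top$ and errors with zero skewness and excess kurtosis $\kappa>0$. This covers the $t(5)$ and $t(6)$ errors simulated in Manafi Neyazi (2025), for which $\kappa=6$ and $\kappa=3$. Since $J=1$, the pseudo-true value is interior when $\rho$ is near one. It need not be interior at moderate values of $\rho$.

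**Proposition 3:** In this setting, under Assumption 1 and for every $H\ge1$:

(i) For every $\rho\in(0,1)$ we have $\mathcal L'(1)<0$, so $\phi=1$ is a strict local minimizer on $[-1,1]$.

(ii) If $\kappa=6$ and $\rho=0.6$, the unique pseudo-true value is $\phi=1$. For $\kappa=6$, every selection $\rho\mapsto b(\rho)$ of pseudo-true values has a discontinuity in $(0,0.6)$ and another in $(0.6,1)$.

(iii) If $0<\kappa\le3$ and $\rho=1/\sqrt3$, the unique pseudo-true value is $\phi=\rho$, and $\mathcal L(\rho)>0$. The corresponding residual has zero skewness and excess kurtosis $\kappa/3$.

**Proof:** See Appendix A.6.

**Remark 3:** The consistency condition of the tests requires that the composition of the two binding functions does not return the true parameter. Remark 7 of Manafi Neyazi (2025) states that the constraints secure this condition. Part (iii) gives a counterexample, which includes $t(6)$ and Laplace errors. The causal fit returns $1/\sqrt3$. A causal AR(1) with this coefficient, driven by i.i.d. draws from the residual distribution, again satisfies (iii) in reverse time. Its noncausal fit therefore returns $1/\sqrt3$ as well.

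## 4 Conclusion

Stability constraints stop GCov from inverting a misallocated root, but the fitted root can then settle exactly on the unit circle. Near the circle, this happens whenever the transformations capture about 11% more Fisher information than the linear one alone. A constrained estimate on the boundary may thus indicate a wrong allocation in a stationary series, and chi-square critical values are then unreliable. Several roots near the circle, complex roots, and sequences in which $\rho$ depends on $T$ remain open.

## Appendix

Throughout, $C$ and $c$ denote positive constants that do not depend on $\delta$. We use two standard facts.

First, each term of $\mathcal L$ is a sum of squared canonical correlations. It is therefore at least the squared autocorrelation of any single $a_k(u_t)$.

Second, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\Big\|\sum_j d_je_j\Big\|_{L^{2\ell}}\le C\|d\|_2 . \tag{A.1}$$

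In particular, the GCov objective of a nonzero linear filter of the errors is continuous in the $\ell^2$ norm of the filter.

### A.1 Expansion of the Autocovariances

The following is an approximate covariance identity of Stein type. We need it with derivatives in order to prove that the boundary is reached exactly.

**Lemma A.1:** Let $v_t=e_t+\sum_{j\in\mathbb Z}d_je_{t-j}$, where $d\in\ell^2$ is continuously differentiable in a scalar parameter. Denote derivatives by dots. Suppose that $d$ and $\dot d$ both satisfy $\|\cdot\|_\infty\le C\delta$ and $\|\cdot\|_2^2\le C\delta$. For $h\ge1$, put

$$\Lambda_h=d_h\,mn^\top+d_{-h}\,nm^\top+\Big(\sum_jd_jd_{j-h}\Big)mm^\top .$$

Then, uniformly over such sequences, the autocovariances of $a(v_t)$ satisfy

$$\Gamma(0)\to\Sigma,\qquad \dot\Gamma(0)\to0,\qquad \Gamma(h)=\Lambda_h+o(\delta),\qquad \dot\Gamma(h)=\dot\Lambda_h+o(\delta).$$

**Proof:** The claims about $\Gamma(0)$, and differentiation under the expectation, follow from (A.1) and Hölder's inequality.

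Let $W=(v_0,v_{-h})$ and $W_0=(e_0,e_{-h})$. Let $F$ be continuously differentiable with $|\nabla F(w)|\le C(1+|w|)^{2\ell-2}$. We claim that

$$\begin{aligned}E[F(W)\dot v_0]={}&\dot d_0\,E[F(W_0)e_0]+\dot d_h\,E[F(W_0)e_{-h}]\\&+E[\partial_1F(W_0)]\sum_jd_j\dot d_j+E[\partial_2F(W_0)]\sum_jd_{j-h}\dot d_j+o(\delta).\end{aligned}\tag{A.2}$$

Write $\dot v_0=\dot d_0e_0+\dot d_he_{-h}+Y$ and $W=W_1+Z$. Here $W_1$ is a function of $W_0$, while $(Y,Z)$ collects all the other errors. The first two terms of (A.2) follow because $W\to W_0$ in $L^{2\ell}$ and $\dot d_0,\dot d_h=O(\delta)$.

Since $E[F(W_1)Y]=0$, we have

$$E[F(W)Y]=\int_0^1E\big[\nabla F(W_1+tZ)\cdot Z\,Y\big]\,dt .$$

By (A.1), $\|ZY\|_{L^\ell}=O(\delta)$. By continuity and the growth bound, $\nabla F(W_1+tZ)\to\nabla F(W_0)$ in $L^{\ell/(\ell-1)}$, uniformly in $t$. Hölder's inequality and independence give

$$E[F(W)Y]=E[\nabla F(W_0)]\cdot E[ZY]+o(\delta).$$

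The components of $E[ZY]$ are the two sums in (A.2) without the terms $j=0,h$, which are $O(\delta^2)$. This proves (A.2).

Now

$$\dot\Gamma(h)=\mathrm{Cov}\big(a'(v_0)\dot v_0,\ a(v_{-h})\big)+\mathrm{Cov}\big(a(v_0),\ a'(v_{-h})\dot v_{-h}\big).$$

By (A.2), $E[a'(v_0)\dot v_0]=O(\delta)$. In the first covariance we may therefore center $a(v_{-h})$ at $Ea(e_0)$, with error $o(\delta)$. Applying (A.2) to $F(w)=a'(w_1)(a(w_2)-Ea(e_0))^\top$ shows that this covariance is

$$\dot d_h\,mn^\top+mm^\top\sum_jd_{j-h}\dot d_j+o(\delta).$$

The second covariance is treated symmetrically, and the sum is $\dot\Lambda_h+o(\delta)$. Finally, apply this result to the path $td$, $0\le t\le1$, and integrate, using $\Gamma(h)=0$ at $t=0$. $\square$

**Local parameters.** Let $P_1,P_2$ be as in Section 2.2, and set

$$\phi=1-(2x-1)\delta,\qquad \tilde\Phi=(1-\phi z)(\Phi_0+\delta P_1),\qquad \Psi=\Psi_0+\delta P_2 .$$

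For bounded $(x,P_1,P_2)$ and small $\delta$, the constraint $\beta\in\mathcal B$ is exactly $x\ge1/2$. The residual satisfies

$$u_{t+1}=\Big(1+\delta\frac{P_1(L)}{\Phi_0(L)}\Big)\Big(1+\delta\frac{P_2(L^{-1})}{\Psi_0(L^{-1})}\Big)\Big(\phi-(1-\phi\rho)\sum_{j\ge1}\rho^{j-1}L^{-j}\Big)e_t .$$

The first two factors are $1+O(\delta)$ in $\ell^1$, and $1-\phi\rho=2x\delta-(2x-1)\delta^2$. Lemma A.1 therefore applies. With $\alpha_h$ and $\gamma_h$ the coefficients of $P_1/\Phi_0$ and $P_2/\Psi_0$,

$$d_h=\delta\alpha_h+O(\delta^2),\qquad d_{-h}=\delta(\gamma_h-2x)+O(\delta^2),\qquad \sum_jd_jd_{j-h}=2x^2\delta+O(\delta^{3/2}).$$

The leading part of the last sum is $(1-\phi\rho)^2\rho^h/(1-\rho^2)$. The filter is polynomial in the local parameters, so the same remainder bounds hold after differentiation. Thus

$$\delta^{-2}\mathcal L\ \longrightarrow\ Q(x,P_1,P_2)=\sum_{h=1}^H\big\|\alpha_h\,mn^\top+(\gamma_h-2x)\,nm^\top+2x^2\,mm^\top\big\|_\Sigma^2 , \tag{A.3}$$

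uniformly on bounded sets, together with first derivatives. Rescaling $(\alpha,\gamma)$ by $2x$ gives

$$\min_{P_1,P_2}Q(x,P_1,P_2)=4Hx^2q(x),\qquad x>0. \tag{A.4}$$

### A.2 Localization of the Global Minimum

**Lemma A.2:** Under Assumptions 1 to 3, the pseudo-true values have bounded local parameters as $\delta\to0$.

**Proof:** By (A.3), a pseudo-true value has $\mathcal L=O(\delta^2)$. Its residual autocorrelations at lags $1,\dots,p$ are thus $O(\delta)$.

*Step 1: the spectrum.* Put $B_0=\Phi_0\Psi_0$, $A_\delta=(1-\rho z)B_0$, $A=\tilde\Phi\Psi$ and $v=\mathrm{Var}(u_t)$. For $z=e^{i\omega}$ with $|\omega|\le\pi$, define

$$g=|A_\delta|^{-2},\qquad \Pi=|A|^2/v-|A_\delta|^2 .$$

Then $\Pi$ is a cosine polynomial of degree at most $p$, and $1+\Pi g$ is the normalized spectral density of $u_t$. Hence $\int\Pi g=0$ and $\int\Pi g\cos(h\omega)=O(\delta)$ for $1\le h\le p$. Since $g\ge c$,

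$$c\|\Pi\|^2\le\int\Pi^2g\le C\delta\|\Pi\|,$$

where $\|\Pi\|$ is the norm of the coefficients. So $\Pi=O(\delta)$.

By evenness, $|\Pi(\omega)-\Pi(0)|\le C\delta\omega^2$. We also have $\omega^2g\le C$ and $\int g\ge c/\delta$. The identity $\int\Pi g=0$ then gives the sharper bound $\Pi(0)=O(\delta^2)$.

*Step 2: the product polynomial.* The polynomials $A$ lie in a compact set of nonzero polynomials. By Step 1, $v$ stays bounded away from zero and infinity. Any limit of $A$ has modulus proportional to $|(1-z)B_0|$ on the circle, has no zero in the open disk, and equals one at zero. Uniqueness in the Fejér–Riesz factorization gives $A\to(1-z)B_0$ and $v\to1$.

The zero at one is simple. Hence $A=(1-\phi z)B$, with $\phi\le1$ real, $\phi\to1$ and $B\to B_0$. The identity

$$(1-\phi)^2B(1)^2=v\big(\Pi(0)+\delta^2B_0(1)^2\big)$$

gives $1-\phi=O(\delta)$. Together with $\Pi=O(\delta)$, this yields $|1-z|^2(|B|^2/v-|B_0|^2)=O(\delta)$. Multiplication by $|1-z|^2$ is injective on polynomials of bounded degree, so $|B|^2/v-|B_0|^2=O(\delta)$.

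The map $(B,v)\mapsto|B|^2/v$ has an injective differential at $(B_0,1)$. Indeed, a null direction satisfies $2\,\mathrm{Re}(\dot B/B_0)=\dot v$ on the circle, where $\dot B/B_0$ is analytic on the closed disk and vanishes at zero. This forces $\dot v=0$ and $\dot B=0$. Therefore $B-B_0=O(\delta)$.

*Step 3: the allocation.* The factor $1-\phi z$ divides either $\tilde\Phi$ or $\Psi$. Remove it, and pass to a subsequence along which its side is fixed and the remaining factors converge to $(\Phi_*,\Psi_*)$. Then $\Phi_*\Psi_*=B_0$, and $\deg\Phi_*$ equals $r$ in the first case and $r+1$ in the second. Since $1-\phi=O(\delta)$,

$$\frac{1-\phi L}{1-\rho L^{-1}}\to-L,\qquad \frac{1-\phi L^{-1}}{1-\rho L^{-1}}\to1\qquad\text{in }\ell^2 .$$

Up to a time shift, the residual converges to a process of the form in Assumption 3, and the objective of that process is zero. Thus $(\Phi_*,\Psi_*)=(\Phi_0,\Psi_0)$, and the factor divides $\tilde\Phi$. Because $\Phi_0$ and $\Psi_0$ are coprime, $(\Phi,\Psi)\mapsto\Phi\Psi$ has an invertible differential there. Step 2 now gives $\Phi-\Phi_0=O(\delta)$ and $\Psi-\Psi_0=O(\delta)$. $\square$

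**Proof of Remark 1:** If $s=0$, there is no other factorization. Otherwise the filter in Assumption 3 is

$$\pm\frac{F_2(L)F_1(L^{-1})}{F_1(L)F_2(L^{-1})},$$

where $F_1$ divides $\Phi_0$, $F_2$ divides $\Psi_0$, and they are not both constant. It has modulus one on the circle, so its output is uncorrelated. If $c_j$ are its coefficients and $\kappa$ is the excess kurtosis, the autocovariance of the squared output at lag $h\ge1$ is $\kappa\sum_jc_j^2c_{j+h}^2$.

By coprimality, the filter has a finite nonzero pole. On one side, therefore, infinitely many $c_j$ are nonzero, and they eventually obey a linear recursion of order at most $r+s$. So two nonzero coefficients lie within distance $r+s<H$, and the objective is positive. $\square$

### A.3 Proof of Proposition 1

Take any sequence $\delta\to0$ and any pseudo-true values. By Lemma A.2, their local parameters converge along a subsequence to some $(x^*,P^*)$. By (A.3), this point minimizes $Q$ over $x\ge1/2$. Part (i) follows from (A.4).

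In part (ii), $x^*=1/2$. The function $Q(x,P^*)-4Hx^2q(x)$ is nonnegative for $x>0$ and vanishes at $1/2$, so its derivative vanishes there. Hence $\partial_xQ(1/2,P^*)>0$. By convergence of the derivatives in (A.3), $\partial_x\mathcal L>0$ at the pseudo-true values far along the subsequence. At a constrained minimizer this is possible only if $x=1/2$, that is, $\phi=1$. It also gives $\partial_\phi\mathcal L<0$. Since the original sequence was arbitrary, (ii) follows. $\square$

### A.4 Proof of Proposition 2

*Step 1: a quartic.* For $\eta\ge0$, let $G_\eta(y)=y^2(1-y)^2+\eta y^4$, so that

$$G_\eta'(y)=2y\,[\,2(1+\eta)y^2-3y+1\,].$$

If $\eta>1/8$, this derivative is positive for all $y>0$. Otherwise its positive zeros are $y_\pm=2/(3\mp\sqrt{1-8\eta})$. We have $y_+\ge2/3$, and $y_->1/2$ when $\eta>0$. Moreover,

$$16\,[G_\eta(z/2)-G_\eta(1/2)]=(z-1)\big[(1+\eta)(1+z+z^2+z^3)-4z^2\big].$$

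Put $\eta^*=J^*-1$. The unique minimizer of $G_\eta$ on $[1/2,\infty)$ is therefore $1/2$ if $\eta>\eta^*$, and $y_+$ if $\eta<\eta^*$. Taking $z=3/2$ in the definition of $J^*$ shows that $\eta^*>0.107$.

The function $\Delta(\eta)=\min_{y\ge2/3}G_\eta(y)-G_\eta(1/2)$ is a minimum of affine functions, hence concave. It satisfies $\Delta(\eta^*)=0$ and $\Delta(1/8)=13/3456$. Consequently

$$\Delta(\eta)\ge0.2\,(\eta-\eta^*)\qquad\text{for }\eta^*\le\eta\le1/8. \tag{A.5}$$

*Step 2: part (ii).* From now on, $\eta=J-1$. By (1),

$$\|\xi\,mn^\top+\zeta\,nm^\top+x\,mm^\top\|_\Sigma^2=M(\xi,\zeta)+2Jx(\xi+\zeta)+J^2x^2, \tag{A.6}$$

where $M(\xi,\zeta)=J\xi^2+2\xi\zeta+J\zeta^2$. If $r=s=0$, this gives $x^2q(x)=JG_\eta(x)$. Proposition 1 then yields $x_\delta\to y_+$, and $2y_+-1$ is the stated limit.

In general, the sequences $(\alpha_hmn^\top+\gamma_hnm^\top)_{h\ge1}$ form a finite-dimensional space of summable sequences. For all large $H$, their $\ell^1$ norm is at most a fixed multiple of the $\ell^2$ norm of their first $H$ terms. The projection of a constant sequence on the truncated space thus has bounded norm. So $x^2q(x)\to JG_\eta(x)$ as $H\to\infty$. For large $H$ the point $1/2$ is not a minimizer, and Proposition 1(i) proves the claim.

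*Step 3: the effect of the remaining roots.* Let $J>J^*$ and $\lambda=J/(J+1)$. Completing the square in (A.6) gives

$$q(x)=\lambda^2(J^2-1)x^2+N(\lambda x,\lambda x-1),$$

where

$$N(\xi,\zeta)=\frac1H\min_{\alpha\in V_1,\,\gamma\in V_2}\sum_{h=1}^HM(\xi+\alpha_h,\zeta+\gamma_h)=N_{11}\xi^2+2N_{12}\xi\zeta+N_{22}\zeta^2 .$$

Clearly $0\le N\le M$. The identity

$$(J+1)M(\xi,\zeta)-(J-1)M(\xi,-\zeta)=2J(\xi+\zeta)^2$$

gives $(J-1)M(\xi,-\zeta)\le(J+1)M(\xi,\zeta)$. This inequality passes to $N$ because $V_2=-V_2$. For $N$, it says that $N_{11}\xi^2+2JN_{12}\xi\zeta+N_{22}\zeta^2\ge0$. We conclude that

$$0\le N_{11},N_{22}\le J,\qquad J^2N_{12}^2\le N_{11}N_{22}. \tag{A.7}$$

Write $q(x)=q_2x^2-2q_1x+q_0$. Then $q_2>0$, $q_1=\lambda(N_{12}+N_{22})$ and $q_0=N_{22}$. By (A.7),

$$q_2q_0-q_1^2=\lambda^2\big[(J^2-1)N_{22}+N_{11}N_{22}-N_{12}^2\big]\ge\lambda^2(J^2-1)(N_{22}+N_{12}^2). \tag{A.8}$$

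If $q_1\le0$, then $x^2q(x)$ has a positive derivative for all $x>0$, and Proposition 1(ii) applies. Otherwise $N_{22}>0$ by (A.7), and we put

$$\tau=\frac{JN_{12}}{N_{22}},\qquad k=\frac{q_1}{q_0}=\frac{J+\tau}{J+1},\qquad \bar\eta=\frac{q_2q_0}{q_1^2}-1 .$$

With this notation, $x^2q(x)=q_0k^{-2}G_{\bar\eta}(kx)$, and (A.8) becomes

$$\bar\eta\ge\eta\,\frac{J^2/N_{22}+\tau^2}{(J+1)k^2}.$$

By (A.7), $J^2/N_{22}\ge J\max(1,\tau^2)$. Also $(J+\tau)^2\le(J+1)(J+\tau^2)$. Therefore

$$\bar\eta\ge\eta\qquad\text{and}\qquad\bar\eta\ge\eta\,\tau^2/k^2 . \tag{A.9}$$

*Step 4: part (i).* By Proposition 1(ii), it remains to show that $G_{\bar\eta}$ is uniquely minimized on $[k/2,\infty)$ at $k/2$, with a positive derivative there. Since $\bar\eta>\eta^*$, Step 1 gives this when $k\le1$ or $\bar\eta>1/8$.

Suppose that $k=1+t$ with $t>0$, and that $\bar\eta\le1/8$. Then $\tau=1+(J+1)t\ge1+2.1t$. By (A.9), $\tau/k\le\sqrt{0.125/0.107}<1.081$, which forces $t<0.08$. Hence $k/2<0.54<y_-$, and the derivative is positive on $[k/2,y_-)$. The only competing minimizer is $y_+$.

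By (A.5) and (A.9),

$$G_{\bar\eta}(y_+)-G_{\bar\eta}(1/2)\ge0.2\,\bar\eta\Big(1-\frac{k^2}{\tau^2}\Big)\ge0.2\,\bar\eta\,\frac{2.2\,t}{1.168^2}\ge0.32\,\bar\eta t .$$

Since $y^2(1-y)^2\le1/16$ on $[0,1]$,

$$G_{\bar\eta}(k/2)-G_{\bar\eta}(1/2)\le\bar\eta\,\frac{(1+t)^4-1}{16}\le0.29\,\bar\eta t .$$

Thus $G_{\bar\eta}(y_+)>G_{\bar\eta}(k/2)$. $\square$

### A.5 Proof of Corollary 1

The objective and its gradient are continuous functions of finitely many moments, as long as $\Gamma(0)$ is nonsingular. Each integrand $F(Y,\beta)$ depends on a finite block $Y$ of observations and is continuous in $\beta$. Uniformly on $\mathcal B$,

$$|F(Y,\beta)-F(\tilde Y,\beta)|\le C|Y-\tilde Y|\,(1+|Y|+|\tilde Y|)^{2\ell-1}. \tag{A.10}$$

The uniform ergodic theorem gives $\mathcal L_T\to\mathcal L$ and $\nabla\mathcal L_T\to\nabla\mathcal L$ uniformly on $\mathcal B$.

Consistency of $\hat\theta$ implies $T^{-1}\sum_t|\hat\epsilon_t-\epsilon_t|^{2\ell}\to0$ in probability. Hence $\hat f$ converges to the error distribution in the Wasserstein distance of order $2\ell$, in probability. Given the data, couple i.i.d. draws from the two distributions optimally. This produces a stationary path $y^*$ from $(\hat\theta,\hat f)$ and a path $y^\circ$ from the true model. The moving average coefficients converge in $\ell^1$, so the conditional moment $E^*|y_t^*-y_t^\circ|^{2\ell}$ tends to zero in probability. By (A.10) and Hölder's inequality, the population and sample objectives of $y^*$ also converge uniformly to $\mathcal L$ in probability, with their gradients.

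The pseudo-true values form a compact set. On a neighborhood of this set, the coordinates $(\phi,\Phi,\Psi)$ are smooth, the only constraint is $\phi\le1$, and $\partial_\phi\mathcal L\le-c$. With probability tending to one, each of the objectives above has all its minimizers in this neighborhood and a negative $\phi$-derivative there. All these minimizers have $\phi=1$.

The condition $\tilde\Phi(1)=0$ is preserved by averaging, and the open Jury region is dense in $\mathcal B$. This proves (i), and (ii) follows. Finally, $|\hat\lambda|$ is bounded away from zero with probability tending to one, which gives (iii). $\square$

### A.6 Proof of Proposition 3

*The objective.* We have $u_t=-\phi\epsilon_{t-1}+(1-\phi\rho)\sum_{j\ge0}\rho^j\epsilon_{t+j}$. Put

$$w=\frac{(1-\phi\rho)^2}{1-2\phi\rho+\phi^2},\qquad D=w-\frac{w^2}{1+\rho^2},\qquad \mu=\frac{\kappa}{2+\kappa}.$$

Let $c_j$ be the coefficients of the standardized residual. Summing geometric series gives, for $h\ge1$,

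$$\sum_jc_jc_{j+h}=\rho^{h-1}r_1,\qquad\sum_jc_j^2c_{j+h}^2=\rho^{2h-2}(1-\rho^2)D,\qquad\sum_jc_j^4=1-2D,$$

where $r_1=\rho-\phi(1-\rho^2)/(1-2\phi\rho+\phi^2)$. Zero skewness removes all covariances between $u$ and $u^2$. The autocorrelation of $u^2$ at lag $h$ is $\rho^{2h-2}r_2$, where

$$r_2=\frac{(1-\mu)r_1^2+\mu(1-\rho^2)D}{1-2\mu D}.$$

Thus $\mathcal L$ is a positive multiple, not depending on $\phi$, of

$$r_1^2+\omega_H\,r_2^2,\qquad \omega_H=\frac{1+\rho^{2H}}{1+\rho^2}\in\Big(\frac1{1+\rho^2},\,1\Big].$$

The function $r_2$ is increasing in $r_1^2$ and in $D$. If bars denote values at a reference point, then

$$r_2-\bar r_2=\frac{(1-\mu)(r_1^2-\bar r_1^2)+\mu(1-\rho^2+2\bar r_2)(D-\bar D)}{1-2\mu D}. \tag{A.11}$$

For $\phi\le0$ we have $r_1\ge\rho$. As $\phi$ decreases from $1$ to $0$, $w$ increases from $w_0=(1-\rho)/2$ to $1$, and

$$r_1=\rho w-\sqrt{(1-\rho^2)\,w(1-w)} .$$

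On $[w_0,1]$ this function is convex and increasing. At $w_0$ it has value $-w_0$ and derivative zero.

*Part (i).* At $\phi=1$ we have $dr_1/dw=0$, $dD/dw>0$, $r_2>0$ and $dw/d\phi<0$. Hence $\mathcal L'(1)<0$.

*Part (ii).* Here $\mu=3/4$, $w_0=0.2$ and $\omega_H>0.735$. Take $\phi=1$ as the reference point, so that $\bar r_1=-0.2$, $\bar r_2>0.123$ and $\bar r_2^2<0.01525$. We must prove that

$$r_1^2+\omega_H(r_2^2-\bar r_2^2)>0.04\qquad\text{for }\phi<1 .$$

First let $t=w-0.2\in(0,0.18]$. On this range $d^2r_1/dw^2\le3.125$, so $r_1^2\ge0.04-0.625t^2$. Also $D-\bar D\ge0.573t$. By (A.11),

$$r_2-\bar r_2\ge\frac{0.665\times0.573-0.029}{0.745}\,t\ge0.47t .$$

It follows that $\omega_H(r_2^2-\bar r_2^2)\ge0.084t+0.162t^2>0.625t^2$, as required.

On the remaining ranges, monotonicity of $r_1$ and concavity of $D$ give the following bounds.

| Range | Bounds | Left side exceeds |
|---|---|---|
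| $0.38\le w\le0.46$ | $r_1^2\ge0.015$, $D\ge0.273$, $r_2\ge0.228$ | $0.041$ |
| $0.46\le w\le0.9$ | $D\ge0.304$, $r_2\ge0.268$ | $0.041$ |
| $w\ge0.9$ or $\phi\le0$ | $r_1\ge0.3$ | $0.07$ |

So $\phi=1$ is the unique minimizer at $\rho=0.6$.

By (i) and joint continuity, $\mathcal L'(\phi)<0$ for $(\phi,\rho)$ near any point $(1,\rho_1)$ with $0<\rho_1<1$. Hence $b=1$ near $\rho=0.6$. For the same reason, the set $\{\rho:b(\rho)=1\}$ is open and closed in any interval on which $b$ is continuous. For small $\rho$ we have $b(\rho)\ne1$, because $\mathcal L(\rho)\to0$ while $\mathcal L(1)\ge w_0^2$. For $\rho$ near one we have $b(\rho)\ne1$ by Proposition 2(ii). The two discontinuities follow.

*Part (iii).* Now $\rho^2=1/3$, $\mu\le0.6$ and $D=\frac13-\frac34(w-\frac23)^2$. Take $\phi=\rho$ as the reference point. Then $\bar w=2/3$, $\bar r_1=0$, $\bar D=1/3$ and

$$0<\bar r_2=\frac{2\mu}{9-6\mu}\le\frac29 .$$

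Since $r_1\ne0$ for $\phi\ne\rho$ and $\omega_H\le1$, it suffices to prove $\bar r_2^2-r_2^2<r_1^2$ for $\phi\ne\rho$. This is clear for $\phi\le0$, where $r_1^2\ge1/3$.

If $w\ge0.3$, convexity and $r_1(0.3)=-0.20096\ldots$ give $|r_1|\ge0.548\,|w-2/3|$. Hence $\bar D-D\le2.5\,r_1^2$. By (A.11),

$$\bar r_2-r_2\le\frac{\frac23\times2.5-0.4}{0.6}\,r_1^2=\frac{19}9\,r_1^2 .$$

Therefore $\bar r_2^2-r_2^2\le2\bar r_2(\bar r_2-r_2)\le\frac{76}{81}r_1^2$.

If $w_0\le w\le0.3$, then $r_1^2>0.04$ and $D>0.177$. The inequality is immediate if $\bar r_2\le0.2$. Otherwise $\mu>9/16$, and the formula for $r_2$ gives $r_2>0.1$. Then $\bar r_2^2-r_2^2<4/81-0.01<0.04$.

Thus $\phi=\rho$ is the unique minimizer, and $\mathcal L(\rho)>0$ because $\bar r_2>0$. The residual has third cumulant zero and excess kurtosis $\kappa(1-2\bar D)=\kappa/3$. $\square$
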